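\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{lemma}{\textbf{Lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathbb{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Bounded, Linear or Infinite: The Worst-Case Loss of Separation in
Broadcasting a Stationary Ergodic Source under Squared Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider sending a stationary ergodic source of finite variance to $K$ receivers under squared error distortion. The source letters may be scalars, vectors, or elements of a separable Hilbert space. Let $\Gamma_K$ be the worst distortion factor, over all memoryless broadcast channels, by which separate source and channel coding falls short of joint coding. For the memoryless Gaussian source, Tian, Diggavi and Shamai showed that $\Gamma_K\le K$. We determine $\Gamma_K$ within absolute constants for every source whose rate-distortion function is not identically zero: $H_K/10\le\Gamma_K\le 40H_K$, where $H_K$ is the best constant in a $K$-term Hardy inequality for that function. As a consequence, exactly three behaviors are possible. The loss is bounded in $K$, or it grows linearly in $K$, or it is already infinite for two receivers. Each case is identified by an explicit condition on the rate-distortion function. Independent Brownian paths belong to the first class. Independent log-concave vectors belong to the second, with constants free of the dimension. Finite-alphabet sources of positive entropy rate belong to the third. The characterization also covers the case where the separated system has extra bandwidth, and the upper bound extends to independent sources in memoryless networks.
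\end{abstract}

\begin{IEEEkeywords}
Broadcast channel, Hardy inequality, joint source-channel coding, squared error distortion, successive refinement.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

Communication systems are usually built around a digital interface. The source is compressed into bits, and a channel code that knows nothing about the source carries them. On a point-to-point link this design is asymptotically optimal \cite{Shannon}. When one source is broadcast to receivers of unequal quality, it is not. Uncoded transmission of a Gaussian source on a Gaussian channel of the same bandwidth serves every receiver optimally \cite{Goblick}, which no layered digital scheme can do \cite{Gastpar}. Since the interface is valuable for many other reasons, one would like to know what it costs.

Tian, Diggavi and Shamai \cite{TDS} gave an answer for the memoryless Gaussian source. Building on the outer bound of Reznic, Feder and Zamir \cite{RFZ}, they showed that if a joint code attains the distortions $(D_1,\ldots,D_K)$, then separation attains $(KD_1,\ldots,KD_K)$. Their result holds on an arbitrary broadcast channel, even one whose capacity region is unknown. Avestimehr, Caire and Tse \cite{ACT} obtained a linear factor for independent memoryless Gaussian sources in networks. These results suggest treating the loss of separation, taken over all channels, as a property of the source. It is then natural to ask which sources have a finite loss, how that loss depends on $K$, and what feature of the source determines it.

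Earlier work on general sources measures the loss in rate. Tian, Chen, Diggavi and Shamai \cite{TCDS} showed that under squared error, half a bit per sample for each additional receiver closes the gap. Mendlovic and Feder \cite{MF} gave a multiplicative rate bound based on time sharing, and an additive one for Gaussian channels. These are upper bounds, and they need not limit the distortion factor: half a bit per coordinate can exceed the entire rate of a high-dimensional source. Khezeli and Chen \cite{KC} and Yu, Li and Li \cite{YLL} derived necessary conditions for general sources in terms of a virtual broadcast channel from the source to its reconstructions. Their conditions involve optimization over test channels and auxiliary variables.

In this work we show that the rate-distortion function $R$ alone determines the worst-case loss, up to absolute constants. For positive weights $w_k$ and levels $y_1\ge\cdots\ge y_K>0$, let $\bar y_k$ be the weighted average of $y_k,\ldots,y_K$. Let $H_K$ be the least $c$ such that
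\begin{align*}
\sum_{k=1}^K w_kR(c\,\bar y_k)\le\sum_{k=1}^K w_kR(y_k)
\end{align*}
for all weights and levels. We prove that the worst-case loss under squared error lies between $H_K/10$ and $40H_K$, for every stationary ergodic source with finite variance and $R\not\equiv0$. Behind this is a two-sided estimate, valid for each individual distortion vector, of the digital rates that a channel must support if it supports those distortions.

The inequality is simple enough to be analyzed in general, and it allows only three outcomes. If $R$ at least doubles whenever the distortion falls by some fixed factor, the loss is bounded in $K$. If the increments of $R$ at fine scales can be arbitrarily small compared with those at coarser scales, the loss is infinite for $K=2$. In all other cases it is of order $K$. The linear factor of \cite{TDS} is therefore the best order possible for any finite-dimensional source, and growth such as $\log K$, $\sqrt K$ or $K^2$ never occurs.

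Several ingredients of the proof have precedents. Using a joint code as a channel, and superposing codes on it through noisy copies of the source, is the method of \cite{TDS,ACT,TCDS}. We compare the information in those copies with $R$ by an inequality of Haussler and Opper \cite{HO}. Our embedded source code adapts the nesting of independently optimized solutions used in hierarchical clustering \cite{Plaxton,LNRW}. It loses a constant factor in distortion and no rate, whereas the theorem of Lastras and Berger \cite{LB} loses rate and no distortion. The main new step is a duality. The rates extracted from a joint code form a convex region, and each of its supporting hyperplanes is matched, up to a constant factor in distortion, by the capacity bound of an explicit channel. This channel cuts its input at a random depth, and is a layered erasure channel in the sense of Tse and Yates \cite{TY}.

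Section \ref{sec:def} defines the problem and collects the tools. Section \ref{sec:main} states the results, and Section \ref{sec:proof} proves them. Networks and other distortion measures are treated in Section \ref{sec:general}, followed by some remarks in Section \ref{sec:conc}.

\section{Problem Definition and Review}
\label{sec:def}

Let $\{S(i)\}$ be a stationary ergodic source with values in a separable real Hilbert space $\Hs$, with $\E\|S(1)\|^2<\infty$. Write $\sigma^2=\E\|S(1)-\E S(1)\|^2$ and $S^m=(S(1),\ldots,S(m))$. The distortion measure is $d(s^m,\hat s^m)=\frac1m\sum_{i=1}^m\|s(i)-\hat s(i)\|^2$. Logarithms are natural, and inequalities between vectors hold componentwise.

The rate-distortion function is
\begin{align}
R(x)=\inf_{m\ge1}\ \inf\Big\{\tfrac1m I(S^m;\hat S^m):\ \E d(S^m,\hat S^m)\le x\Big\},\qquad x>0. \label{eq:R}
\end{align}
It is finite, convex and nonincreasing, and it vanishes for $x\ge\sigma^2$. By the source coding theorem \cite{Berger,Gray}, for any $x,\eta>0$ and all large $m$ there is a codebook of at most $e^{m(R(x)+\eta)}$ words with distortion at most $x$. \emph{Throughout the paper we assume that $R$ is not identically zero.}

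Let $\mu(x)\ge0$ be minus the right derivative of $R$ at $x$, which is a nonincreasing function, and put
\begin{align}
\Phi(\lambda)=\inf_{x>0}\,[R(x)+\lambda x],\qquad\lambda\ge0 .
\end{align}
Then $\Phi$ is concave, $\Phi(0)=0$, and
\begin{align}
\Phi(\lambda)\le R(x)+\lambda x,\quad\text{with equality if }\lambda=\mu(x). \label{eq:legendre}
\end{align}

A channel is a memoryless broadcast channel $P(Y_1,\ldots,Y_K|X)$ on standard Borel alphabets. It may carry a constraint on the average of a nonnegative input cost. In the next two definitions such a constraint is to be met within $\eta$.

\begin{definition}
A vector $D\in(0,\infty)^K$ belongs to $\cD(b)$ if, for every $\eta>0$, there are integers $m$ and $n\le bm$, an encoder $S^m\mapsto X^n$, and decoders $Y_k^n\mapsto\hat S_k^m$ with $\E d(S^m,\hat S_k^m)\le D_k+\eta$ for all $k$.
\end{definition}

As in \cite{TDS,TCDS}, separation means successive refinement followed by a channel code with degraded message sets \cite{KM}. We describe both through prefixes of a bit string, which covers all orderings of the receivers at once.

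\begin{definition}
The region $\cC$ consists of all $\rho\in\mathbb R_+^K$ with the following property. For every $\eta>0$, a uniform bit string can be broadcast, with arbitrarily large block length, so that receiver $k$ recovers a prefix of at least $\rho_k-\eta$ nats per channel use with error probability at most $\eta$.
\end{definition}

The region $\cC$ is closed, and $0\le\rho'\le\rho\in\cC$ implies $\rho'\in\cC$.

\begin{definition}
An \emph{embedded code} maps $S^m$ to a bit string, and its $k$-th decoder sees the first $\ell_k$ bits. Its rates are $(\ell_k\log2)/m$. A pair $(\rho,D)$ is \emph{attainable} if for every $\eta>0$ some embedded code has rates at most $\rho_k+\eta$ and distortions at most $D_k+\eta$. The separation region is
\begin{align}
\hat\cD(b)=\{D:\ (\rho,D)\text{ is attainable for some }\rho\in b\,\cC\}.
\end{align}
\end{definition}

By (\ref{eq:R}), an attainable pair satisfies $\rho_k\ge R(D_k)$. The source is \emph{successively refinable} \cite{EC} if $\rho_k=R(D_k)$ is attainable for all $K$ and $D$.

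\begin{definition}
For $\beta\ge1$, the \emph{loss of separation} $\Gamma_K(\beta)$ is the infimum of all $c>0$ such that
\begin{align}
D\in\cD(b)\quad\Longrightarrow\quad cD\in\hat\cD(\beta b)
\end{align}
for every $K$-receiver channel and every $b>0$. It is infinite if there is no such $c$. We write $\Gamma_K=\Gamma_K(1)$.
\end{definition}

Thus $\beta=1$ compares the two architectures at equal bandwidth, as in \cite{TDS}.

We use two standard facts from channel coding \cite[Ch.~5]{EGK}.

\emph{Superposition coding.} Fix a joint law of $(G_1,\ldots,G_K,X)$, and write $G^j=(G_1,\ldots,G_j)$. Draw the codewords of layer $j$ memorylessly from the law of $G_j$ given the earlier layers, and draw the inputs from the law of $X$ given all layers. Suppose each layer rate satisfies $r_j=0$ or $r_j<\min_{k\ge j}I(G_j;Y_k|G^{j-1})$. Then each receiver $k$ can decode layers $1,\ldots,k$ in succession, with an error probability whose average over codebooks tends to zero. With threshold decoding of the information density, this holds on general alphabets.

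\emph{The degraded converse.} Suppose the alphabets are finite and $X\leftrightarrow Y_K\leftrightarrow\cdots\leftrightarrow Y_1$ is a Markov chain. If independent messages of rates $r_j$ can be delivered reliably to the receivers $j=1,\ldots,K$, then
\begin{align}
r_j\le I(U_j;Y_j|U^{j-1}),\qquad j=1,\ldots,K, \label{eq:dbc}
\end{align}
for some random variables with $U^K\leftrightarrow X\leftrightarrow(Y_1,\ldots,Y_K)$.

The following lemma takes the place of \cite[Lemma 1]{TDS} for a general source. Identify $\Hs^m$ with a space of square-summable sequences through an orthonormal basis.

\begin{lemma}
\label{lem:info}
Let $\hat S^m$ satisfy $\E d(S^m,\hat S^m)\le x$. For $t_1,\ldots,t_K\ge0$ let $G_j=\sqrt{t_j}\,S^m+Z_j$, where all coordinates of $Z_1,\ldots,Z_K$ are independent standard Gaussian variables, independent of $(S^m,\hat S^m)$. Then
\begin{align}
I(S^m;G^k)&\ge m\,\Phi\Big(\frac{t_1+\cdots+t_k}{8}\Big), \label{eq:info1}\\
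I(G_j;\hat S^m|G^{j-1})&\ge I(G_j;S^m|G^{j-1})-\frac{m\,t_j\,x}{2}. \label{eq:info2}
\end{align}
\end{lemma}

The first bound rests on the Bhattacharyya lower bound for mutual information in \cite{HO}; see also \cite{KT}. A full proof is given in the Appendix. Neither bound involves the dimension of $\Hs$.

\section{Main Results for General Broadcast Channels}
\label{sec:main}

A \emph{profile} $(w,y)$ consists of weights $w_1,\ldots,w_K>0$ and levels $y_1\ge\cdots\ge y_K>0$. Its tail weights and tail averages are
\begin{align}
W_k=\sum_{j=k}^Kw_j,\qquad \bar y_k=\frac1{W_k}\sum_{j=k}^Kw_jy_j .
\end{align}
Note that $\bar y_1\ge\cdots\ge\bar y_K$ and $\bar y_k\le y_k$. Call $c>0$ \emph{admissible} for $(K,\beta)$ if
\begin{align}
\sum_{k=1}^Kw_kR(c\,\bar y_k)\le\beta\sum_{k=1}^Kw_kR(y_k)\qquad\text{for every profile }(w,y). \label{eq:hardy}
\end{align}
Any number larger than an admissible one is admissible. The \emph{Hardy constant} $H_K(\beta)\in[0,\infty]$ of the source is the infimum of the admissible numbers, and $H_K=H_K(1)$. The name comes from the function $x^{-\alpha}$, for which (\ref{eq:hardy}) is a form of Hardy's inequality with a negative exponent \cite{Knopp}.

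\begin{theorem}
\label{thm:main}
For every source as in Section \ref{sec:def}, every $K\ge1$ and every $\beta\ge1$,
\begin{align}
\tfrac1{10}H_K(\beta)\le\Gamma_K(\beta)\le40\,H_K(\beta).
\end{align}
If the source is successively refinable, then $H_K(\beta)\le\Gamma_K(\beta)\le4H_K(\beta)$.
\end{theorem}

The lower bound uses only physically degraded channels with finite alphabets. It remains true if the digital interface may deliver independent messages to arbitrary subsets of the receivers.

To classify the sources, consider two conditions on $R$.
\begin{itemize}
\item[(P)] For some $A>1$, $\ R(Ax)\le\frac12R(x)$ for all $x>0$.
\item[(M)] For some $A\ge2$, $\ R(y)-R(2y)\le A\,[R(z)-R(Az)]$ whenever $y\ge Az>0$.
\end{itemize}
The increment $R(x)-R(2x)$ measures the number of dimensions of the source that are active at distortion $x$. In these terms, (P) says that this number grows polynomially as the distortion decreases, and (M) says that it never collapses.

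\begin{theorem}
\label{thm:tri}
Condition (P) implies condition (M), so every source as in Section \ref{sec:def} falls in exactly one of the following cases.
\begin{enumerate}
\item If (P) holds with constant $A$, then $\Gamma_K\le80A$ for all $K$.
\item If (M) holds with constant $A$ and (P) fails, then $\frac{K}{10e}\le\Gamma_K\le80A^2K$ for all $K$.
\item If (M) fails, then $\Gamma_K=\infty$ for all $K\ge2$.
\end{enumerate}
\end{theorem}

In particular, a finite loss for two receivers implies an at most linear loss for any number of receivers. A sublinear loss implies a bounded one. The next corollary places some familiar sources, and shows that all three cases occur.

\begin{corollary}
\label{cor:examples}
Under the assumptions of Section \ref{sec:def}, the following hold.
\begin{enumerate}
\item If $\Hs$ has finite dimension, then $\Gamma_K\ge K/(10e)$.
\item For a memoryless Gaussian source with any covariance, and for a real stationary Gaussian source with a spectral density, $\Gamma_K\le40K$.
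\item For a real source with differential entropy rate $h>-\infty$, $\ \Gamma_K\le40K\cdot2\pi e\sigma^2e^{-2h}$.
\item There is an absolute constant $C$ such that $\Gamma_K\le CK$ for every memoryless source with a log-concave density on $\mathbb R^N$, for every $N$.
\item If $x^\alpha R(x)$ stays between two positive constants as $x\to0$, for some $\alpha>0$, then $\sup_K\Gamma_K<\infty$. This applies to independent Brownian paths in $L^2[0,1]$.
\item If $\liminf_{x\to0}R(x)/\log(1/x)=0$, then $\Gamma_2=\infty$. This applies to every finite-alphabet source of positive entropy rate.
\end{enumerate}
\end{corollary}

Theorem \ref{thm:main} also gives the rate at which extra bandwidth removes the dependence on $K$. Up to absolute constants, it is the same for all finite-dimensional sources.

\begin{corollary}
\label{cor:bw}
If $\Hs$ has finite dimension and $\beta>1$, then
\begin{align}
\frac1{10e}\,\frac{\beta}{\beta-1}\le\sup_K\Gamma_K(\beta)\le40\,\frac{\beta}{\beta-1}.
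\end{align}
The upper bound also holds in infinite dimension.
\end{corollary}

All of these results come from a statement about a single distortion vector. Label the receivers so that $D_1\ge\cdots\ge D_K>0$. The rates \emph{guaranteed} by $D$ form the region
\begin{align}
\cG(D)=\bigcap b\,\cC,
\end{align}
where the intersection is over all channels and all $b$ with $D\in\cD(b)$. We compare it with the explicit region
\begin{align}
\cR(D)=\Big\{\rho\in\mathbb R_+^K:\ \sum_{k=1}^Kw_k\rho_k\le\sum_{k=1}^Kw_kR(y_k)\ \text{ for every profile with }\bar y\le D\Big\}. \label{eq:region}
\end{align}

\begin{theorem}
\label{thm:rates}
For every source as in Section \ref{sec:def} and all $D_1\ge\cdots\ge D_K>0$,
\begin{align}
\cR(4D)\subseteq\cG(D)\subseteq\cR(D/10).
\end{align}
If the source is successively refinable, then $\cG(D)\subseteq\cR(D)$.
\end{theorem}

The first inclusion is an outer bound on the distortion region of every channel: $D\in\cD(b)$ is possible only if $\cR(4D)\subseteq b\,\cC$. The second shows that this bound is the strongest of its kind, up to a factor of $40$ in the distortions. No larger set of rates can be deduced from the achievability of $D$ alone.

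\section{Proof of the Main Results}
\label{sec:proof}

We first construct the embedded source code and give a second description of $\cR(D)$. These yield the two inclusions of Theorem \ref{thm:rates}, and then Theorem \ref{thm:main}. The remaining results follow from an analysis of (\ref{eq:hardy}).

\subsection{An Embedded Code without Rate Loss}

\begin{lemma}
\label{lem:refine}
Let $y_1\ge\cdots\ge y_K>0$ and $\eta>0$. There is an embedded code with $\ell_1\le\cdots\le\ell_K$, rates at most $R(y_k)+\eta$, and distortions at most $\kappa y_k$. Here $\kappa=10$ in general, and $\kappa=1$ for a successively refinable source.
\end{lemma}

\begin{IEEEproof}
For a successively refinable source, apply the definition at slightly smaller distortions, use the continuity of $R$, and replace $\ell_k$ by $\max_{j\le k}\ell_j$. The general case takes three steps.

\emph{Nested quantizers.} Let $x_1>\cdots>x_L$ satisfy $x_{j+1}=x_j/9$. For large $m$, choose codebooks $Q_j\subset\Hs^m$ with distortion at most $x_j$ and size at most $M_j=\lceil e^{m(R(x_j)+\eta/2)}\rceil$. Let $T_L$ be the word of $Q_L$ nearest to $S^m$. For $j=L,L-1,\ldots,1$, put $\hat S_j=\E[S^m|T_j]$, and if $j>1$ let $T_{j-1}$ be the word of $Q_{j-1}$ nearest to $\hat S_j$. Ties are broken by a fixed rule, so $T_{j}$ is a function of $T_{j+1}$.

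Write $|V|=(\frac1m\E\|V\|^2)^{1/2}$ and $e_j=|S^m-\hat S_j|$. The word $T_j$ is at least as close to $\hat S_{j+1}$ as is the word of $Q_j$ nearest to $S^m$. Hence $|\hat S_{j+1}-T_j|\le e_{j+1}+\sqrt{x_j}$. Since $S^m-\hat S_{j+1}$ is orthogonal to every function of $T_{j+1}$,
\begin{align}
e_j^2\le|S^m-T_j|^2\le e_{j+1}^2+\big(e_{j+1}+\sqrt{x_j}\big)^2 .
\end{align}
We claim that $e_j\le1.65\sqrt{x_j}$ for all $j$. This holds for $j=L$. If it holds for $j+1$, then $e_{j+1}\le0.55\sqrt{x_j}$, and the claim for $j$ follows from $0.55^2+1.55^2<1.65^2$.

\emph{A tree with fixed branching.} Let $n_j=\lceil M_j/M_{j-1}\rceil$ for $j\ge2$. Since $M_j\ge M_{j-1}$, we have $n_j\le2M_j/M_{j-1}$. We build a tree from the bottom, in which each node at level $j$ is labeled by a value of $T_j$. Level $L$ has one node for each value of $T_L$. Given level $j+1$, sort its nodes into classes by the value of $T_j$ that their labels determine. Cut each class into as few groups of at most $n_{j+1}$ nodes as possible, and give each group a parent labeled by that value.

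The number $N_j$ of nodes at level $j$ satisfies $N_j\le M_j+N_{j+1}/n_{j+1}$. Thus $N_j/M_j\le1+N_{j+1}/M_{j+1}$, and $N_1\le LM_1$. The encoder describes the path from level $1$ to the leaf $T_L$, one step at a time. The first $j$ steps determine $T_j$, and they can be written in $\log_2M_j+O(L)$ bits. For large $m$ this is an embedded code with rates at most $R(x_j)+\eta$ and distortions at most $1.65^2x_j$.

\emph{Arbitrary levels.} For $s\in\{0,\frac1n,\ldots,\frac{n-1}{n}\}$, apply the construction to a long enough finite stretch of the grid $\{9^{s+i}:i\in\mathbb Z\}$. Give decoder $k$ the smallest grid point $x\ge y_k$, so that its rate is at most $R(y_k)+\eta$. The average of $x/y_k$ over $s$ is at most $\frac1n\sum_{i=1}^n9^{i/n}$, which tends to $8/\log9$ as $n\to\infty$. Use the $n$ codes on $n$ consecutive source blocks of equal length, and order all their bits by the first decoder that needs them. Since $1.65^2\cdot8/\log9<9.92$, the distortions are at most $10y_k$ when $n$ is large.
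\end{IEEEproof}

\subsection{A Parametric Form of the Rate Region}

Fix $D_1\ge\cdots\ge D_K>0$. For $0=\lambda_0\le\lambda_1\le\cdots\le\lambda_K$ define
\begin{align}
g_k(\lambda;D)=\Phi(\lambda_k)-\sum_{j=1}^kD_j(\lambda_j-\lambda_{j-1}). \label{eq:g}
\end{align}
Let $\cP(D)$ be the closure of the set of $\rho\in\mathbb R^K$ that satisfy $\rho\le g(\lambda;D)$ for some such $\lambda$.

\begin{lemma}
\label{lem:dual}
$\cR(D)=\cP(D)\cap\mathbb R_+^K$.
\end{lemma}

\begin{IEEEproof}
For any profile, exchanging the order of summation gives $\sum_jW_j\bar y_j(\lambda_j-\lambda_{j-1})=\sum_kw_ky_k\lambda_k$. Therefore
\begin{align}
\sum_{k=1}^Kw_kg_k(\lambda;D)=\sum_{k=1}^Kw_k\big[\Phi(\lambda_k)-\lambda_ky_k\big]-\sum_{j=1}^KW_j(D_j-\bar y_j)(\lambda_j-\lambda_{j-1}). \label{eq:identity}
\end{align}
If $\bar y\le D$, then by (\ref{eq:legendre}) the right side is at most $\sum_kw_kR(y_k)$. This proves $\cP(D)\cap\mathbb R_+^K\subseteq\cR(D)$.

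Conversely, let $\rho\in\mathbb R_+^K\setminus\cP(D)$. Each $g_k$ is concave in $\lambda$, so $\cP(D)$ is closed and convex. It is also stable under decreasing any coordinate. Hence there is $w\ge0$ with
\begin{align}
\sum_kw_k\rho_k>\sup_\lambda\sum_kw_kg_k(\lambda;D). \label{eq:sep}
\end{align}
Since $g_k\le\Phi(\lambda_k)-D_k\lambda_k\le R(D_k)<\infty$, the inequality survives a small increase of the weights. We may thus assume $w_k>0$ for all $k$.

Put $W_{K+1}=0$. Let $\varphi$ be the greatest convex function on $[0,W_1]$ with $\varphi(0)\le0$ and $\varphi(W_k)\le W_kD_k$ for all $k$. It is linear on each interval $[W_{k+1},W_k]$; call its slope there $y_k$. The function $u\mapsto D_Ku$ satisfies the constraints, so $\varphi(0)=0$ and $y_K\ge D_K>0$. By convexity $y_1\ge\cdots\ge y_K$. Thus $(w,y)$ is a profile, and $\bar y_k=\varphi(W_k)/W_k\le D_k$.

The constraint on $\varphi$ is tight at the endpoint $W_1$ and at every corner. In other words, $\bar y_j=D_j$ if $j=1$ or $y_{j-1}>y_j$. Now choose $\lambda_k=\mu(y_k)$. If $y_{j-1}=y_j$, then $\lambda_{j-1}=\lambda_j$. So every term of the last sum in (\ref{eq:identity}) vanishes, and (\ref{eq:legendre}) gives $\sum_kw_kg_k(\lambda;D)=\sum_kw_kR(y_k)$. By (\ref{eq:sep}), $\rho\notin\cR(D)$.
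\end{IEEEproof}

\subsection{An Outer Bound}

\begin{IEEEproof}[Proof of the first inclusion in Theorem \ref{thm:rates}]
Let $D\in\cD(b)$ on some channel. Fix $\eta>0$ and a joint code with $n\le bm$ whose distortions are at most $D_k+\eta$. Repeated use of this code creates a memoryless broadcast channel with input in $\Hs^m$ and outputs $\hat S_1^m,\ldots,\hat S_K^m$. We feed it independent inputs having the law of $S^m$.

Fix $0=\lambda_0\le\cdots\le\lambda_K$, and define $G_j$ as in Lemma \ref{lem:info} with $t_j=8(\lambda_j-\lambda_{j-1})$. For $k\ge j$ we have $D_k\le D_j$, so (\ref{eq:info2}) gives
\begin{align}
I(G_j;\hat S_k^m|G^{j-1})\ge a_j\triangleq I(G_j;S^m|G^{j-1})-4m(D_j+\eta)(\lambda_j-\lambda_{j-1}).
\end{align}
Superposition coding therefore supports the layer rates $r_j=\max(a_j-\eta,0)$ per use of the joint code. By the chain rule and (\ref{eq:info1}), receiver $k$ obtains the total rate
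\begin{align}
\sum_{j=1}^kr_j&\ge I(S^m;G^k)-4m\sum_{j=1}^k(D_j+\eta)(\lambda_j-\lambda_{j-1})-K\eta\nonumber\\
&\ge m\big[g_k(\lambda;4D)-\eta(4\lambda_K+K)\big]. \label{eq:extract}
\end{align}

Suppose there is a cost limit $P$. The cost averaged over codebooks equals that of the joint code, which is at most $P+\eta$. By Markov's inequality, a codebook has average cost at most $P+2\eta$ with probability at least $\eta/(P+2\eta)$. So for large block lengths some codebook has both this property and a small error probability.

Letting $\eta\to0$ in (\ref{eq:extract}), we see that every $\rho\in\mathbb R_+^K$ with $\rho_k\le\max(g_k(\lambda;4D),0)$ lies in $b\,\cC$. Since $\cC$ is closed, $\cP(4D)\cap\mathbb R_+^K\subseteq b\,\cC$. Lemma \ref{lem:dual} completes the proof.
\end{IEEEproof}

\subsection{A Channel That Meets the Outer Bound}
\label{sec:channel}

\begin{IEEEproof}[Proof of the second inclusion in Theorem \ref{thm:rates}]
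Let $\kappa$ be as in Lemma \ref{lem:refine}, and let $(w,y)$ be a profile with $\kappa\bar y\le D$. Fix $\eta>0$ and take the embedded code of Lemma \ref{lem:refine}, with block length $m$ and prefix lengths $\ell_1\le\cdots\le\ell_K$.

Define a channel with input $X\in\{0,1\}^{\ell_K}$, and let $X[l]$ denote the first $\ell_l$ bits of $X$. Receiver $k$ observes
\begin{align}
Y_k=(J_k,X[J_k]),\qquad \Pr(J_k=l)=\frac{w_l}{W_k},\quad l=k,\ldots,K,
\end{align}
where the depths $J_k$ are independent of $X$. We generate them by setting $J_K=K$, and then $J_k=k$ with probability $w_k/W_k$ and $J_k=J_{k+1}$ otherwise. This makes $X\leftrightarrow Y_K\leftrightarrow\cdots\leftrightarrow Y_1$ a Markov chain.

Send the output of the embedded code in one channel use, with no protection. Receiver $k$ applies source decoder $J_k$, and its distortion is at most $\kappa\bar y_k\le D_k$. Hence $D\in\cD(1/m)$.

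Now suppose that independent messages are delivered reliably to any subsets of the receivers. Let $\theta_k$ be the total rate per channel use intended for receiver $k$. Let $r_j$ be the total rate of the messages whose intended receiver of least index is $j$. Then $\theta_k\le r_1+\cdots+r_k$, and (\ref{eq:dbc}) applies to the rates $r_j$. As $J_j$ is independent of $(U^K,X)$,
\begin{align}
\sum_{k=1}^Kw_k\theta_k\le\sum_{j=1}^KW_jr_j
&\le\sum_{j=1}^K\sum_{l=j}^Kw_l\,I(U_j;X[l]\,|\,U^{j-1})\nonumber\\
&=\sum_{l=1}^Kw_l\,I(U^l;X[l])\le\sum_{l=1}^Kw_l\,\ell_l\log2 . \label{eq:converse}
\end{align}
Prefixes of one string are a special case, because the segments between consecutive prefix lengths are independent messages. So every $\rho\in\cG(D)\subseteq\frac1m\cC$ satisfies $\sum_kw_k\rho_k\le\sum_kw_k(R(y_k)+\eta)$. Since $\eta$ and the profile were arbitrary, $\rho\in\cR(D/\kappa)$.
\end{IEEEproof}

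This channel explains the tail averages in (\ref{eq:hardy}). A joint code pays for an occasional shallow cut only through its contribution to the average distortion. A reliable digital code has to spend rate to correct it.

\subsection{The Approximate Characterization}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
We first note that $c$ is admissible for $(K,\beta)$ if and only if
\begin{align}
\tfrac1\beta\big(R(cD_1),\ldots,R(cD_K)\big)\in\cR(D)\qquad\text{for all }D_1\ge\cdots\ge D_K>0. \label{eq:equiv}
\end{align}
Indeed, $\bar y\le D$ implies $R(cD_k)\le R(c\bar y_k)$, so (\ref{eq:hardy}) implies (\ref{eq:equiv}). For the other direction take $D=\bar y$.

Let $c$ be admissible and let $D\in\cD(b)$, with the receivers labeled so that $D_1\ge\cdots\ge D_K$. By (\ref{eq:equiv}) for the vector $4D$ and by Theorem \ref{thm:rates}, the rates $R(4cD_k)$ lie in $\beta b\,\cC$. By Lemma \ref{lem:refine}, these rates attain the distortions $4\kappa cD_k$. Thus $\Gamma_K(\beta)\le4\kappa H_K(\beta)$.

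Next let $c>\Gamma_K(\beta)$, take any profile, and put $D=\kappa\bar y$. Whenever $D\in\cD(b)$, we have $cD\in\hat\cD(\beta b)$, so the rates $R(cD_k)/\beta$ lie in $b\,\cC$. They therefore lie in $\cG(D)\subseteq\cR(\bar y)$. This gives (\ref{eq:hardy}) with the constant $\kappa c$. Thus $H_K(\beta)\le\kappa\Gamma_K(\beta)$.
\end{IEEEproof}

The last step uses only the channels of Section \ref{sec:channel} and the bound (\ref{eq:converse}). This justifies the remark after Theorem \ref{thm:main}.

\subsection{The Three Growth Laws}

\begin{proposition}
\label{prop:hardy}
The Hardy constants have the following properties.
\begin{enumerate}
\item[(a)] $H_K(\beta)\le\beta/(\beta-1)$ for $\beta>1$. Under (P), $H_K\le2A$.
\item[(b)] Under (M), $H_K\le2A^2K$.
\item[(c)] If $x\mu(x)$ is nonincreasing in $x$, then $H_K\le K$.
\item[(d)] If $H_K<\infty$ for some $K\ge2$, then (M) holds.
\item[(e)] If (P) fails, then $H_K\ge(K!)^{1/K}\ge K/e$.
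\end{enumerate}
\end{proposition}

\begin{IEEEproof}
By (\ref{eq:equiv}) and Lemma \ref{lem:dual}, a constant $c$ is admissible if for each $D$ there is $\lambda$ with $g_k(\lambda;D)\ge R(cD_k)/\beta$ for all $k$. In (a)--(c) we choose a number $M$ and set $x_k=MD_k$ and $\lambda_k=\mu(x_k)$. Then $\Phi(\lambda_k)=R(x_k)+\lambda_kx_k$.

(a) Take $M=\beta/(\beta-1)$. By (\ref{eq:legendre}), $\Phi(\lambda_j)-\Phi(\lambda_{j-1})\ge x_j(\lambda_j-\lambda_{j-1})$. The sum in (\ref{eq:g}) is thus at most $\Phi(\lambda_k)/M$, and $g_k\ge\Phi(\lambda_k)/\beta\ge R(MD_k)/\beta$. Under (P), the case $\beta=M=2$ gives $g_k\ge\frac12R(2D_k)\ge R(2AD_k)$.

(b) Take $M=2AK$ and fix $k$. The terms of the sum in (\ref{eq:g}) with $D_j\le x_k$ add up to at most $x_k\lambda_k$. For a term with $D_j>x_k$, we have $x_j/2\ge Ax_k$. Convexity gives $x_j\lambda_j\le2[R(x_j/2)-R(x_j)]$, and so by (M)
\begin{align}
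D_j(\lambda_j-\lambda_{j-1})\le\frac{x_j\lambda_j}{M}\le\frac{2A}{M}\big[R(x_k)-R(Ax_k)\big]=\frac{R(x_k)-R(Ax_k)}{K}.
\end{align}
There are at most $K$ such terms. Hence $g_k\ge R(Ax_k)=R(2A^2KD_k)$.

(c) Take $M=K$. For $j\le k$ we have $D_j\lambda_j=x_j\lambda_j/K\le x_k\lambda_k/K$. The sum in (\ref{eq:g}) is then at most $x_k\lambda_k$, and $g_k\ge R(KD_k)$.

(d) Splitting the last entry of a profile into two entries with the same level changes neither side of (\ref{eq:hardy}). Hence $H_2\le H_K<\infty$. Let $c\ge1$ be admissible for $(2,1)$, and let $y\ge4cz$. Use the weights $w_1=1/(4c)$, $w_2=1-w_1$ and the levels $y_1=2y$, $y_2=z$. Then $c\bar y_1\le y/2+cz\le y$, and (\ref{eq:hardy}) gives
\begin{align}
w_1R(y)+w_2R(cz)\le w_1R(2y)+w_2R(z).
\end{align}
Thus $R(y)-R(2y)\le4c\,[R(z)-R(cz)]$, which implies (M) with $A=4c$.

(e) We claim that for all $h,\eta>0$ there is $x$ with
\begin{align}
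0<R(xe^{-h})\le(1+\eta)R(xe^{h}). \label{eq:flat}
\end{align}
Otherwise $R(e^{2h}x)\le R(x)/(1+\eta)$ for all $x$, and iterating this inequality would give (P).

Let $c$ be admissible for $(K,1)$, and fix a profile. Choose $h$ so that all the numbers $y_k$ and $c\bar y_k$ lie in $[e^{-h},e^h]$, and take $x$ as in (\ref{eq:flat}). Apply (\ref{eq:hardy}) to the profile $(w,vy)$ and integrate with respect to $dv/v$ over $v\ge x$. The integrals are finite because $R$ vanishes for large arguments. The result is
\begin{align}
\sum_{k=1}^Kw_k\int_{cx\bar y_k}^{xy_k}R(u)\,\frac{du}{u}\le0,
\end{align}
where the integrals are oriented. On their ranges, $R(u)/R(xe^h)$ lies in $[1,1+\eta]$. After division by $R(xe^h)>0$, the $k$-th integral is therefore within $2h\eta$ of $\log(y_k/(c\bar y_k))$. Letting $\eta\to0$, we get
\begin{align}
\sum_{k=1}^Kw_k\log\frac{y_k}{c\,\bar y_k}\le0\qquad\text{for every profile.}
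\end{align}
Take $w_k=1$ and $y_k=\epsilon^k$, and let $\epsilon\to0$. Then $y_k/\bar y_k\to K-k+1$, which gives $c^K\ge K!$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:tri}]
By (a) and (d), condition (P) implies (M). In view of Theorem \ref{thm:main}, the first case follows from (a), the second from (b) and (e), and the third from (d).
\end{IEEEproof}

\subsection{Proofs of the Corollaries}

We use a comparison principle. Suppose that $R_0(ax)\le R(x)\le R_0(x)$ for all $x$, and that $c$ is admissible for the function $R_0$ with $\beta=1$. Then $ac$ is admissible for $R$, since
\begin{align}
\sum_kw_kR(ac\bar y_k)\le\sum_kw_kR_0(c\,a\bar y_k)\le\sum_kw_kR_0(ay_k)\le\sum_kw_kR(y_k). \label{eq:compare}
\end{align}

\begin{IEEEproof}[Proof of Corollary \ref{cor:examples}]
1) In dimension $N$ we have $R(x)\le\frac N2\log^+(\sigma^2/x)$. Condition (P) would give $R(x/A^n)\ge2^nR(x)$ for all $n$, which is impossible when $R(x)>0$. Apply Proposition \ref{prop:hardy}(e) and Theorem \ref{thm:main}.

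2) Let $\nu$ be the counting measure of the covariance eigenvalues, or the distribution of the values of the spectral density. Reverse water-filling \cite{Berger} at level $\theta$ gives $x=\int\min(\theta,s)\,d\nu(s)$ and $\mu(x)=1/(2\theta)$ for $x<\sigma^2$. So $x\mu(x)=\frac12\int\min(1,s/\theta)\,d\nu(s)$, which is nonincreasing in $x$. It is zero for $x\ge\sigma^2$. Proposition \ref{prop:hardy}(c) gives $H_K\le K$.

3) Let $R_0(x)=\frac12\log^+(\sigma^2/x)$ and $a=2\pi e\sigma^2e^{-2h}$. The Shannon lower bound and the Gaussian upper bound give $R_0(ax)\le R(x)\le R_0(x)$. By (\ref{eq:compare}) and part 2), $H_K\le aK$.

4) We use the slicing theorem of Klartag and Lehec \cite{KL} in its entropy form \cite{BM}. There is an absolute constant $a$ such that every log-concave random vector, of any dimension and with nonsingular covariance $\Sigma$, has differential entropy at least $\frac12\log\det(2\pi e\Sigma/a)$.

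Write a source letter $S$ in an eigenbasis of its covariance, with variances $\sigma_i^2$. Let $R_0$ be the rate-distortion function of the Gaussian vector with that covariance, so that $R\le R_0$. Suppose $\hat S$ has mean squared errors $x_i$ in these coordinates, with $\sum_ix_i\le x$. Put $B=\{i:\sigma_i^2>ax_i\}$. The marginal $S_B$ is log-concave, and hence
\begin{align}
I(S;\hat S)\ge h(S_B)-h(S_B-\hat S_B)\ge\sum_{i}\tfrac12\log^+\frac{\sigma_i^2}{ax_i}\ge R_0(ax).
\end{align}
As the source is memoryless, $R(x)\ge R_0(ax)$. By (\ref{eq:compare}) and part 2), $H_K\le aK$.

5) There are $c_1,c_2,x_0>0$ such that $R(x)\le c_2x^{-\alpha}$ for all $x$, and $R(x)\ge c_1x^{-\alpha}$ for $x\le x_0$. Then (P) holds for any $A>1$ with $A^\alpha\ge2c_2/c_1$ and $Ax_0\ge\sigma^2$. Brownian motion has covariance eigenvalues $((i-\frac12)\pi)^{-2}$, and reverse water-filling gives $R(x)\sim2/(\pi^2x)$ as $x\to0$.

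6) Choose $y$ with $R(y)>R(2y)$. Under (M), the increments $R(z)-R(Az)$ are bounded below by a positive constant for all $z\le y/A$. This forces $\liminf_{x\to0}R(x)/\log(1/x)>0$, so (M) must fail. For a finite alphabet, $R$ is bounded and tends to the entropy rate as $x\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:bw}]
The upper bound follows from Proposition \ref{prop:hardy}(a). For the lower bound, let $q=1/(\beta-1)$ and $F=\int_0^\infty R(u^q)\,du$. In finite dimension $R$ grows at most logarithmically, so $0<F<\infty$.

Suppose $c$ is admissible for $(K,\beta)$ for every $K$. Fix $T>0$, put $\delta=T/K$, and take $w_k=\delta$ and $y_k=((K-k+1)\delta)^q$. Since $R$ is nonincreasing, the right side of (\ref{eq:hardy}) is at most $\beta F$. The left side equals $\int_0^TR(c\,a_K(u))\,du$, where $a_K(u)$ is the mean of $(i\delta)^q$ over $1\le i\le\lceil u/\delta\rceil$. As $K\to\infty$, $a_K(u)\to u^q/(1+q)$. Applying Fatou's lemma and then letting $T\to\infty$, we obtain
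\begin{align}
\Big(\frac{1+q}{c}\Big)^{1/q}F=\int_0^\infty R\Big(\frac{c\,u^q}{1+q}\Big)du\le\beta F .
\end{align}
Thus $c\ge(1+q)\beta^{-q}\ge\beta/(e(\beta-1))$. Theorem \ref{thm:main} completes the proof.
\end{IEEEproof}

\section{General Networks and Other Distortion Measures}
\label{sec:general}

The outer bound treats the joint code as a black box, so it carries over to networks by the argument of \cite{ACT,TCDS}. Consider a memoryless network in which each node may transmit any function of its own sources and its past observations. Relaying, interference and feedback are thus allowed. There are finitely many mutually independent sources, each as in Section \ref{sec:def}. Source $i$ is observed at one node and is wanted by $K_i$ nodes. In a separated system each source has its own embedded code, and the network delivers a prefix of its bit string reliably to each of its destinations.

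\begin{corollary}
Suppose that joint coding achieves the positive distortion vectors $D^{(i)}$ with $b$ network uses per source letter. Let $c_i$ be admissible for source $i$ with parameters $(K_i,\beta)$. Then separation achieves all the vectors $40c_iD^{(i)}$ simultaneously with $\beta b$ network uses per source letter.
\end{corollary}

\begin{IEEEproof}
Run a fixed joint code repeatedly. For each source, independently, draw a superposition codebook as in the proof of Theorem \ref{thm:rates}, and feed its codewords to the joint code in place of the source blocks.

Fix $i$ and average over the other codebooks. The other inputs are then independent from run to run, have the laws of the corresponding source blocks, and are independent of the message and codebook of source $i$. Thus source $i$ sees a memoryless broadcast channel to its $K_i$ reconstructions, with the same distortions as in the joint code. The bound (\ref{eq:extract}) holds for it, and its average error probability tends to zero.

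By the union bound, some choice of codebooks serves all sources. Any cost constraints can be met within an arbitrarily small slack, because the average costs over the runs converge to their expectations by the law of large numbers. Hence any rate vectors in the regions $\cR(4D^{(i)})$ of the respective sources can be delivered simultaneously. Conclude as in the proof of Theorem \ref{thm:main}.
\end{IEEEproof}

Since $\Hs$ is arbitrary, some other distortion measures are covered as well. Suppose that the source and its reconstructions take values in a standard Borel alphabet, with letter distortion $\|\phi(s)-\phi(\hat s)\|^2$ for an injective measurable map $\phi$ into $\Hs$. Hamming distortion on a countable alphabet has this form, with orthogonal vectors $\phi(s)$ of squared norm $1/2$. So does absolute error on the real line, with $\phi(s)\in L^2(\mathbb R)$ the indicator of the interval between $0$ and $s$.

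\begin{corollary}
Suppose the source $\{\phi(S(i))\}$ satisfies the assumptions of Section \ref{sec:def}, and let $H_K(\beta)$ be its Hardy constant. Then the loss of separation for the distortion $\|\phi(s)-\phi(\hat s)\|^2$ lies between $H_K(\beta)/20$ and $80H_K(\beta)$. In particular, at equal bandwidth it is bounded in $K$, or of order $K$, or infinite for all $K\ge2$.
\end{corollary}

\begin{IEEEproof}
The problem is that of sending $\phi(S)$ under squared error, with the reconstructions confined to the range of $\phi$. Every restricted code is also an unrestricted one.

In the other direction, consider a decoder of an unrestricted embedded code, a value of its prefix, and a time $i$. An independent draw from the conditional law of $\phi(S(i))$ has an expected squared error equal to twice the conditional variance. Some fixed point in the range of $\phi$ does at least as well. So Lemma \ref{lem:refine} holds for restricted codes with $\kappa=20$, and the proofs of Theorems \ref{thm:rates} and \ref{thm:main} apply with this value. The last claim follows from Proposition \ref{prop:hardy}.
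\end{IEEEproof}

\section{Concluding Remarks}
\label{sec:conc}

For stationary ergodic sources under squared error, the worst-case loss of separation in broadcast equals, within absolute constants, the best constant in a Hardy inequality for the rate-distortion function. The loss is bounded, linear in the number of receivers, or infinite. The Gaussian result of \cite{TDS} is an instance of the middle case.

Two limitations should be noted. First, the characterization concerns the worst channel. On a particular channel the loss may be much smaller, and we do not determine the exact distortion region of the Gaussian broadcast problem with bandwidth mismatch. Second, the constants are not claimed to be sharp. The factor $4$ comes from Lemma \ref{lem:info} and the factor $10$ from Lemma \ref{lem:refine}, so an improvement of either lemma would carry over directly.

Hilbert space geometry enters through the Gaussian observations in Lemma \ref{lem:info}. It would be useful to know what replaces (\ref{eq:hardy}) for distortion measures that have no Hilbert space representation.

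\appendix[Proof of Lemma \ref{lem:info}]

Write $S=S^m$ and $\hat S=\hat S^m$, and let $\|\cdot\|$ be the norm of $\Hs^m$. Let $P$ be the law of $S$. Two standard Gaussian product measures whose means are at distance $\Delta$ have relative entropy $\Delta^2/2$ and Bhattacharyya coefficient $e^{-\Delta^2/8}$. This also holds in infinite dimension, by taking products over the coordinates. In particular, all the mutual informations in the lemma are finite.

To prove (\ref{eq:info2}), note that $G_j\leftrightarrow(S,G^{j-1})\leftrightarrow\hat S$ is a Markov chain. Hence
\begin{align*}
I(G_j;S|G^{j-1})=I(G_j;\hat S|G^{j-1})+I(G_j;S|\hat S,G^{j-1}).
\end{align*}
The last term is at most the expected relative entropy between the law of $G_j$ given $S$ and any law that depends only on $(\hat S,G^{j-1})$. Choosing the standard Gaussian measure with mean $\sqrt{t_j}\hat S$ bounds it by $\frac{t_j}2\E\|S-\hat S\|^2\le mt_jx/2$.

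To prove (\ref{eq:info1}), let $G=G^k$ and $\lambda=(t_1+\cdots+t_k)/8$. Let $p_s$ be the density of $G$ given $S=s$ with respect to the law $\gamma$ of the noise. Then $\int\sqrt{p_sp_v}\,d\gamma=e^{-\lambda\|s-v\|^2}$. Put
\begin{align*}
q=\int p_v\,P(dv),\qquad f=\int\sqrt{p_v}\,P(dv),\qquad \zeta(s)=\int e^{-\lambda\|s-v\|^2}P(dv).
\end{align*}
With all densities evaluated at $G$,
\begin{align*}
I(S;G)=\E\log\frac{p_S}{q}=-\E\log\frac{q}{f\sqrt{p_S}}-\E\log\frac{f}{\sqrt{p_S}} .
\end{align*}
We have $\E[q/(f\sqrt{p_S})]=\int q\,d\gamma=1$ and $\E[f/\sqrt{p_S}\mid S]=\zeta(S)$. Applying Jensen's inequality to each term gives
\begin{align*}
I(S;G)\ge-\E\log\zeta(S).
\end{align*}

Now generate $V$ from $S$ by the test channel $P_{V|S=s}(dv)=e^{-\lambda\|s-v\|^2}P(dv)/\zeta(s)$. The mutual information $I(S;V)$ is at most the expected relative entropy between $P_{V|S}$ and $P$. That is,
\begin{align*}
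I(S;V)\le-\lambda\E\|S-V\|^2-\E\log\zeta(S).
\end{align*}
For every $x'>\E d(S,V)$, definition (\ref{eq:R}) gives $I(S;V)+\lambda mx'\ge m[R(x')+\lambda x']\ge m\Phi(\lambda)$. Letting $x'$ decrease to $\E d(S,V)$, we conclude that
\begin{align*}
I(S;G)\ge-\E\log\zeta(S)\ge I(S;V)+\lambda\E\|S-V\|^2\ge m\Phi(\lambda).
\end{align*}
This proves the lemma.

\end{document}
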